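\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}

\begin{document}

\title{\LARGE \bf Feasibility of the Lin--Bitar Decentralized Controller
via a Single Gain Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a semidefinite program of Lin and Bitar that jointly designs an
affine decentralized controller and an ellipsoidal assume-guarantee contract.
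The setting is a finite-horizon, discrete-time linear system with polyhedral
constraints, a disturbance trajectory supported on an ellipsoid, and an
arbitrary fixed graph of state measurements. Their main result states that
every feasible point of the program is feasible for the nonconvex
policy-contract problem, and yields a controller that meets the constraints of
the actual system. We give a short, self-contained proof under the same
hypotheses. Evaluating the linear matrix inequality of the program at one
vector gives a scalar gain inequality. In open loop, this inequality implies
the contract. In closed loop, a cancellation shows that the actual trajectory
obeys the contract as well. The proof needs no theorem on sums of ellipsoids,
no Schur complement, and no separate soundness lemma for contracts.
\end{abstract}

\section{Introduction}

We study the correctness of a convex method, due to Lin and Bitar \cite{LB20},
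for the decentralized control of constrained linear systems over a finite
horizon. A local controller may measure states that are driven by signals it
cannot reconstruct. The method replaces such states by fictitious
disturbances, assumes that these lie in an ellipsoidal contract set, and
requires the states they replace to lie in the same set. One semidefinite
program selects both the controller and the set. Two things must then be
shown. \emph{First}, the linear matrix inequality (LMI) in the program must
imply the contract. \emph{Second}, the contract, which concerns a surrogate
system and is circular as stated, must constrain the actual closed loop. In
this paper, we obtain both facts from the same scalar inequality.

\emph{Related Literature: \ }
The result in question is \cite[Prop.~2]{LB20}, together with the conclusion,
drawn directly after it, that the resulting policy is feasible. There the two
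facts are treated separately. For the first, the contract is written as the
containment of a Minkowski sum of two ellipsoids in a third. An outer bound of
Durieu, Walter, and Polyak \cite{DWP01} leads to a quadratic matrix
inequality, and a Schur complement argument leads to the LMI
\cite[Lemma~7]{LB20}. The second fact comes from a general soundness lemma for
contracts \cite[Lemma~3, Prop.~1]{LB20}. The extended version \cite{LB20b}
adds proofs left out of \cite{LB20}, and keeps the soundness lemma as a
separate step with an appendix of its own. Other convex approaches optimize
over scaled and translated sets \cite{DGL18} or over zonotopes \cite{GSB20}.

\emph{Contribution: \ }
We prove the result of Lin and Bitar under their hypotheses, including the
ellipsoidal support of the disturbance $w$. Let $\xi$ and $\eta$ be coordinates
for the assumed and the resulting values of the replaced states, chosen so that
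the contract set is the image of the unit ball. One evaluation of the LMI gives
\[
\lambda\|\eta\|^2 \le \beta\|w\|^2+(\lambda-\beta)\|\xi\|^2,
\]
where $0\le\beta\le\lambda$ are variables of the program. If $w$ and $\xi$ lie
in the unit ball, then so does $\eta$, which is the contract. In closed loop we
have $\eta=\xi$, and the inequality reduces to
$\beta\|\xi\|^2\le\beta\|w\|^2$, where $\beta>0$ whenever some state is
replaced. This removes the circularity. Passing to a set containment discards
the weights $\beta$ and $\lambda-\beta$. By keeping them, we make the soundness
lemma unnecessary.

The tools are classical. Reading an LMI as a quadratic inequality between
signals is standard \cite{BEFB94}. The cancellation is the small-gain argument
\cite{Zames66}, which Kim, Arcak, and Seshia \cite{KAS17} have related to
parametric contracts. What we add is the observation that the LMI of
\cite{LB20} already is a small-gain certificate, and the test vector that shows
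it. The constructions in Sections~\ref{sec:form}--\ref{sec:opt} belong to Lin
and Bitar, as do the two bookkeeping facts in Lemmas~\ref{lem:impl}
and~\ref{lem:sparse}, which we prove for completeness. The new argument is in
Section~\ref{sec:proof}.

\emph{Notation: \ }
We write $x^{s:t}=(x(s),\dots,x(t))$. Matrices acting on trajectories are
partitioned by time, with block indices starting at zero, and then by
subsystem. Thus $[Q(t,s)]_{ij}$ is the $(i,j)$ sub-block of the $(t,s)$ block
of $Q$. The $k$th standard basis vector is $e_k$. The Euclidean norm is
$\|\cdot\|_2$, while $\|\cdot\|$ is the weighted norm in \eqref{eq:norm}.

\section{Problem Formulation}\label{sec:form}

\subsection{System Model}

Subsystems $i\in V:=\{1,\dots,N\}$ evolve for $t=0,\dots,T-1$ as
\begin{equation}\label{eq:local}
x_i(t+1)=\sum_{j\in V}\big(A_{ij}(t)x_j(t)+B_{ij}(t)u_j(t)\big)+w_i(t).
\end{equation}
Put $w(-1):=x(0)$. The trajectories $x:=x^{0:T}\in\R^{N_x}$,
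$u:=u^{0:T-1}\in\R^{N_u}$, and $w:=w^{-1:T-1}\in\R^{N_x}$ then satisfy
\begin{equation}\label{eq:plant}
x=\bA x+\bB u+w,
\end{equation}
where $\bA$ and $\bB$ have $A(t)$ and $B(t)$ in block position $(t+1,t)$, and
zeros elsewhere.

\subsection{Disturbance Model}

Fix a symmetric matrix $\Sigma\succ0$, and set
\begin{equation}\label{eq:norm}
\|z\|^2:=z^\top\Sigma^{-1}z,\qquad \cW:=\{z\in\R^{N_x}:\|z\|\le1\}.
\end{equation}
The disturbance $w$ has mean zero, support $\cW$, and second moment
$M:=\E[ww^\top]$.

\subsection{Information Structure}

Controller $i$ measures the subsystems in a given set $V_I^-(i)\subseteq V$.
Its information at time $t$ is $z_i(t):=\{x_j^{0:t}:j\in V_I^-(i)\}$. Let
$\Gamma$ be the set of policies $u=\gamma(x)$ in which every $u_i(t)$ is a
measurable function of $z_i(t)$.

\subsection{Decentralized Control Design}

The trajectories must obey $m$ linear inequalities,
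\begin{equation}\label{eq:poly}
F_xx+F_uu+F_ww\le g.
\end{equation}
Given $R_x,R_u\succeq0$, the design problem is
\begin{equation}\label{opt:orig}
\begin{aligned}
&\text{minimize}&&\E[x^\top R_xx+u^\top R_uu]\\
&\text{subject to}&&\gamma\in\Gamma,\\
&&&u=\gamma(x),\ \eqref{eq:plant},\ \eqref{eq:poly}\quad\forall w\in\cW.
\end{aligned}
\end{equation}

\section{Information Decomposition}\label{sec:info}

\subsection{Information-Coupling States}

Let $\cN(i)$ consist of those $j\in V_I^-(i)$ such that, for all $k$ and $t$,
\begin{equation}\label{eq:nest}
\begin{aligned}
A_{jk}(t)\ne0\ &\Longrightarrow\ k\in V_I^-(i),\\
B_{jk}(t)\ne0\ &\Longrightarrow\ V_I^-(k)\subseteq V_I^-(i).
\end{aligned}
\end{equation}
Put $\cC(i):=V_I^-(i)\setminus\cN(i)$ and $\cC:=\bigcup_i\cC(i)$. The states of
the subsystems in $\cC$ are the \emph{information-coupling states}, and $\Pi$
is the matrix that selects their trajectory from $x$. We allow $\cC=\emptyset$.
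In that case $\Pi$ has no rows, and any product that factors through $\Pi$ is
zero.

\subsection{Control Input Reparameterization}

Let $\Phi$ be the set of policies $u=\phi(w,\Pi x)$ in which $u_i(t)$ is a
measurable function of $w_j^{-1:t-1}$ for $j\in\cN(i)$, and of $x_j^{0:t}$ for
$j\in\cC(i)$. Under a policy in $\Phi$ or $\Gamma$, the recursion
\eqref{eq:local} determines one closed-loop trajectory $(x,u)$ for each $w$.

Let $\cQ_N$ be the space of $N_u\times N_x$ matrices $Q$ with
$[Q(t,s)]_{ij}=0$ unless $s\le t$ and $j\in\cN(i)$. Define $\cQ_C$ likewise,
with $\cC(i)$ in place of $\cN(i)$. The affine members of $\Phi$ are
\begin{equation}\label{eq:policy}
u=u^o+Q^ww+Q^vx,\qquad Q^w\in\cQ_N,\ Q^v\in\cQ_C.
\end{equation}
They can be run on local measurements. This is the only part of
\cite[Lemma~1]{LB20} that we need.

\begin{lemma}\label{lem:impl}
For each policy \eqref{eq:policy}, some affine $\gamma\in\Gamma$ has the same
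closed-loop trajectory for every $w$.
\end{lemma}

\begin{proof}
Suppose inductively that, in closed loop, $u_k(s)$ is a fixed affine function
of $z_k(s)$ for all $k$ and all $s<t$. Let $j\in\cN(i)$. Solve \eqref{eq:local}
for $w_j(s)$, $0\le s<t$, and recall that $w_j(-1)=x_j(0)$. By \eqref{eq:nest},
this expresses $w_j^{-1:t-1}$ as an affine function of $z_i(t)$. Hence $u_i(t)$
is affine in $z_i(t)$ too. These functions define $\gamma$.
\end{proof}

\section{Policy-Contract Optimization}\label{sec:opt}

\subsection{Surrogate Dynamics}

Obtain $\bD$ from $\bA$ by keeping the blocks $A_{ij}(t)$ with $j\in\cC(i)$ and
setting the others to zero. Given $\phi\in\Phi$ and a \emph{fictitious
disturbance} $v\in\R^{N_x}$, the surrogate trajectory is the unique solution of
\begin{equation}\label{eq:surr}
\begin{aligned}
\wt u&=\phi(w,\Pi v),\\
\wt x&=(\bA-\bD)\wt x+\bD v+\bB\wt u+w.
\end{aligned}
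\end{equation}
Since $\bD=\bD\Pi^\top\Pi$, we have $\wt x=\wt B\wt u+\wt Lw+\wt H\Pi v$, with
matrices listed in the Appendix. If $\Pi v=\Pi x$, then the actual closed-loop
trajectory $(x,u)$ for the same $w$ solves \eqref{eq:surr}. Therefore
\begin{equation}\label{eq:loop}
\Pi v=\Pi x\quad\Longrightarrow\quad(\wt x,\wt u)=(x,u).
\end{equation}

\subsection{Affine Parameterization}

Let $\xi$ be an independent copy of $w$, and take $v=\ol v+Z\xi$, where $Z$
belongs to the set $\cZ$ of invertible lower triangular matrices. The
\emph{contract set} is $\cV_\cC:=\Pi(\ol v+Z\cW)$. For the policy
\eqref{eq:policy}, substitute
\begin{equation}\label{eq:change}
\ol u=u^o+Q^v\ol v,\qquad Q^\xi=Q^vZ.
\end{equation}
The surrogate trajectory becomes
\begin{equation}\label{eq:affine}
\wt u=\ol u+Q^ww+Q^\xi\xi,\qquad \wt x=\ol x+P^ww+P^\xi\xi,
\end{equation}
where
\begin{equation}\label{eq:P}
\begin{gathered}
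\ol x=\wt B\ol u+\wt H\Pi\ol v,\qquad P^w=\wt BQ^w+\wt L,\\
P^\xi=\wt BQ^\xi+\wt H\Pi Z.
\end{gathered}
\end{equation}
With these expressions, the policy-contract problem \cite[Eq.~(28)]{LB20} in
the variables $(\ol u,\ol v,Q^w,Q^\xi,Z)$ reads
\begin{equation}\label{opt:joint}
\begin{aligned}
&\text{minimize}&&\E[\wt x^\top R_x\wt x+\wt u^\top R_u\wt u]\\
&\text{subject to}&&Q^w\in\cQ_N,\ Z\in\cZ,\ Q^\xi Z^{-1}\in\cQ_C,\\
&&&\Pi\wt x\in\cV_\cC\quad\forall w,\xi\in\cW,\\
&&&F_x\wt x+F_u\wt u+F_ww\le g\quad\forall w,\xi\in\cW.
\end{aligned}
\end{equation}
The constraint on $\Pi\wt x$ is the \emph{assume-guarantee contract}.

\subsection{Restricting the Contract Set}

Put $V_C^+(j):=\{i:j\in\cC(i)\}$. Let $\cY$ be the space of $N_x\times N_x$
matrices $Y$ with $[Y(s,r)]_{kj}=0$ unless $r<s$ and
$V_C^+(k)\subseteq V_C^+(j)$. The next proof condenses those of
\cite[Lemma~4]{LB20} and \cite[Lemma~4]{LB20b}.

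\begin{lemma}\label{lem:sparse}
Let $Z=\lambda I-Y$ with $\lambda\ge1$ and $Y\in\cY$. Then $Z\in\cZ$, and
$QZ^{-1}\in\cQ_C$ for all $Q\in\cQ_C$.
\end{lemma}

\begin{proof}
The matrix $Z$ is lower triangular with diagonal entries $\lambda\neq0$. For
$Q\in\cQ_C$, a product $[Q(t,s)]_{ik}[Y(s,r)]_{kj}$ can be nonzero only if
$r<s\le t$ and $i\in V_C^+(k)\subseteq V_C^+(j)$. Thus the injective linear map
$Q\mapsto QZ$ sends the finite-dimensional space $\cQ_C$ into itself, and hence
onto itself.
\end{proof}

\subsection{Semidefinite Programming Approximation}

The robust linear constraints in \eqref{opt:joint} are replaced
by\footnote{In \cite[Eq.~(32)]{LB20}, the factor $\Sigma^{1/2}$ is printed to
the left of a row vector. We place it on the right so that the product is
defined.}
\begin{equation}\label{eq:soc}
\begin{aligned}
&\|e_k^\top(F_xP^w+F_uQ^w+F_w)\Sigma^{1/2}\|_2\\
&\quad+\|e_k^\top(F_xP^\xi+F_uQ^\xi)\Sigma^{1/2}\|_2\\
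&\quad\le e_k^\top(g-F_x\ol x-F_u\ol u),\qquad k=1,\dots,m.
\end{aligned}
\end{equation}
With $\wt\Sigma:=\lambda\Sigma-Y\Sigma-\Sigma Y^\top$, the contract is replaced
by
\begin{gather}
\Pi(\ol x-\ol v)=0,\label{eq:center}\\
\begin{bmatrix}
\Pi\wt\Sigma\Pi^\top&\Pi P^w&\Pi P^\xi\\
(\Pi P^w)^\top&\beta\Sigma^{-1}&0\\
(\Pi P^\xi)^\top&0&(\lambda-\beta)\Sigma^{-1}
\end{bmatrix}\succeq0.\label{eq:lmi}
\end{gather}
The semidefinite program of \cite[Prop.~2]{LB20} is then
\begin{equation}\label{opt:sdp}
\begin{aligned}
&\text{minimize}&&\ol x^\top R_x\ol x+\ol u^\top R_u\ol u+J^w+J^\xi\\
&\text{subject to}&&Q^w\in\cQ_N,\ Q^\xi\in\cQ_C,\ Y\in\cY,\\
&&&\lambda\ge1,\ 0\le\beta\le\lambda,\ Z=\lambda I-Y,\\
&&&\eqref{eq:P},\ \eqref{eq:soc},\ \eqref{eq:center},\ \eqref{eq:lmi},
\end{aligned}
\end{equation}
where $\ol u$ and $\ol v$ are free variables and, for $a\in\{w,\xi\}$,
\[
J^a:=\mathrm{Tr}\big[\big((P^a)^\top R_xP^a+(Q^a)^\top R_uQ^a\big)M\big].
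\]

\section{Feasibility via a Gain Inequality}\label{sec:proof}

\subsection{The Gain Inequality}

Fix a feasible point of \eqref{opt:sdp}. As $Z$ is invertible, $G:=\Pi Z$ has
full row rank, and
\[
G^\dagger:=\Sigma G^\top(G\Sigma G^\top)^{-1}
\quad\text{satisfies}\quad GG^\dagger=I.
\]
The following bound holds for all $w$ and $\xi$, not only for those in $\cW$.
This is what allows us to apply it in closed loop.

\begin{lemma}[Gain Inequality]\label{lem:gain}
Let $w,\xi\in\R^{N_x}$, let $\wt x$ be given by \eqref{eq:affine}, and put
$\eta:=G^\dagger\Pi(\wt x-\ol v)$. Then $\Pi\wt x=\Pi(\ol v+Z\eta)$, and
\begin{equation}\label{eq:gain}
\lambda\|\eta\|^2\le\beta\|w\|^2+(\lambda-\beta)\|\xi\|^2.
\end{equation}
Moreover, $\beta>0$ if $\cC\ne\emptyset$.
\end{lemma}

\begin{proof}
The first claim follows from $GG^\dagger=I$. By \eqref{eq:center},
\[
p:=\Pi(\wt x-\ol v)=\Pi P^ww+\Pi P^\xi\xi.
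\]
Put $c:=(G\Sigma G^\top)^{-1}p$. Then $\eta=\Sigma G^\top c$, so
\[
\|\eta\|^2=c^\top G\Sigma G^\top c=c^\top p.
\]
Expanding $Z=\lambda I-Y$ gives
$\lambda\wt\Sigma=Z\Sigma Z^\top-Y\Sigma Y^\top$, and hence
$\lambda c^\top\Pi\wt\Sigma\Pi^\top c\le\|\eta\|^2$. Now evaluate the quadratic
form \eqref{eq:lmi} at $(\lambda c,-w,-\xi)$:
\begin{align*}
\beta\|w\|^2+(\lambda-\beta)\|\xi\|^2
&\ge2\lambda c^\top p-\lambda^2c^\top\Pi\wt\Sigma\Pi^\top c\\
&\ge2\lambda\|\eta\|^2-\lambda\|\eta\|^2.
\end{align*}
This is \eqref{eq:gain}. Finally, let $\cC\ne\emptyset$ and take $\xi=0$. Since
$\wt x(0)=w(-1)$, some $w$ gives $\Pi\wt x\ne\Pi\ol v$. Then $\eta\ne0$, and
\eqref{eq:gain} forces $\beta>0$.
\end{proof}

\subsection{Feasibility of the Policy and the Contract}

We can now prove the result of Lin and Bitar. Part (i) contains
\cite[Prop.~2]{LB20}, and part (ii) is the accompanying guarantee for the
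actual system.

\begin{proposition}\label{prop:main}
In the setting of Section~\ref{sec:form}, every feasible point of the
semidefinite program \eqref{opt:sdp} has the following properties.
\begin{enumerate}
\item[(i)] The tuple $(\ol u,\ol v,Q^w,Q^\xi,Z)$ is feasible for
\eqref{opt:joint}, with the same objective value.
\item[(ii)] The policy \eqref{eq:policy} with $Q^v:=Q^\xi Z^{-1}$ and
$u^o:=\ol u-Q^v\ol v$ belongs to $\Phi$. For every $w\in\cW$, its closed-loop
trajectory satisfies \eqref{eq:poly} and $\Pi x\in\cV_\cC$. It is realized by
an affine $\gamma\in\Gamma$ that is feasible for \eqref{opt:orig}.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Lemma~\ref{lem:sparse} gives $Z\in\cZ$ and $Q^\xi Z^{-1}\in\cQ_C$. Let
$w,\xi\in\cW$. Then \eqref{eq:gain} gives $\|\eta\|\le1$, so
$\Pi\wt x=\Pi(\ol v+Z\eta)\in\cV_\cC$. The linear constraints follow row by row
from \eqref{eq:affine} and \eqref{eq:soc}, because
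$a^\top z\le\|a^\top\Sigma^{1/2}\|_2$ for all $a\in\R^{N_x}$ and $z\in\cW$, by
the Cauchy--Schwarz inequality. The objectives agree because the random vectors
$w$ and $\xi$ in \eqref{eq:affine} are independent, with mean zero and second
moment $M$.

(ii) By (i), $Q^v\in\cQ_C$, so the policy belongs to $\Phi$. It satisfies
\eqref{eq:change} by construction. Let $(x,u)$ be its closed-loop trajectory
for some $w\in\cW$, and drive the surrogate system with this $w$ and with
\[
\xi:=G^\dagger\Pi(x-\ol v).
\]
Then $\Pi v=\Pi\ol v+G\xi=\Pi x$, so $(\wt x,\wt u)=(x,u)$ by \eqref{eq:loop}.
In particular $\eta=\xi$, and \eqref{eq:gain} reduces to
\[
\beta\|\xi\|^2\le\beta\|w\|^2.
\]
Either $\beta>0$, or else $\cC=\emptyset$ and $\xi=0$. In both cases
$\|\xi\|\le\|w\|\le1$. Thus $(x,u)$ is one of the surrogate trajectories
covered by (i), and so it satisfies \eqref{eq:poly} and $\Pi x\in\cV_\cC$.
Lemma~\ref{lem:impl} supplies $\gamma$.
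\end{proof}

The vector $\xi$ in part (ii) depends on $w$. This is harmless for the
constraints, which hold pointwise on $\cW\times\cW$. As in \cite{LB20},
however, the objective of \eqref{opt:sdp} is the surrogate cost, and it need
not equal the cost of the actual closed loop.

\begin{remark}[Contracts Without a Gain Certificate]
The auxiliary statements \cite[Lemma~3, Prop.~1]{LB20} concern any
$\phi\in\Phi$ and any nonempty contract set, where no LMI is available. They
play no part in our proof. For a reader who wants them, the usual argument for
circular specifications (cf.\ \cite{AL95}) applies, and we claim no novelty for
it. Fix $w\in\cW$. The contract says that $f:\Pi v\mapsto\Pi\wt x$ maps
$\cV_\cC$ into itself, and $f$ fixes $\Pi x$ by \eqref{eq:loop}. The output of
$f$ at time $t$ depends only on its input before time $t$. For any
$y\in\cV_\cC$, the iterate $f^k(y)$ therefore agrees with $\Pi x$ at all times
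$t<k$. Hence $\Pi x=f^{T+1}(y)\in\cV_\cC$, and \eqref{eq:loop} transfers the
surrogate constraints to $(x,u)$.
\end{remark}

\section{Conclusion}

We have given a self-contained proof that the semidefinite program of Lin and
Bitar yields feasible decentralized controllers for finite-horizon linear
systems with polyhedral constraints and ellipsoidal disturbance support. Apart
from bookkeeping, the proof consists of one evaluation of the LMI. The
resulting inequality gives the contract when the fictitious disturbance ranges
over the contract set, and gives closed-loop feasibility when the fictitious
disturbance matches the actual information-coupling states.

\appendix[Matrix Definitions]

The matrix $\bA-\bD$ is strictly block lower triangular, so we may define
\[
\wt L:=(I-\bA+\bD)^{-1},\quad \wt B:=\wt L\bB,\quad \wt H:=\wt L\bD\Pi^\top.
\]
These agree with the matrices in \cite[App.~A]{LB20}. Indeed, let $\wt A(t)$ be
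the $(t+1,t)$ block of $\bA-\bD$. The $(t,s)$ block of $\wt L$ is
$\wt A(t-1)\cdots\wt A(s)$ for $t>s$, the identity for $t=s$, and zero for
$t<s$. Multiplying on the right by $\bB$ and by $\bD$ gives the arrays denoted
there by $\wt B$ and $H$.

\end{document}
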